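\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\lin}{\mathrm{lin}}

\begin{document}

\title[Kinking of cracks with non-penetration]
{Kinking of cracks with non-penetration:\\
energy release rate and the angle of local symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An interior $C^3$ crack in a plane, homogeneous, isotropic, linearly elastic
body is subjected to frictionless non-penetration of its faces and is
prolonged by a short straight kink. With no assumption on the contact set,
we prove that the energy release rate exists for every kink angle.
This rate and the limits of the stress intensity factors at the new tip are
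given by a universal contact problem in the plane. Our main theorem solves
that problem for kinks of at most $78^\circ$ toward the side on which the
shear mode produces tension. The faces then separate everywhere, and the
classical explicit formulas for traction-free cracks are exact. This range
contains an angle of local symmetry for every non-zero pair of stress
intensity factors. For a closed tip without friction, it follows that the
first angle of local symmetry on that side is the same with and without
contact, as Leblond and Frelat found numerically.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Our goal is to justify the law by which a crack changes its direction when
its faces are not allowed to penetrate each other.

The non-penetration condition turns the equilibrium of a cracked body into a
minimization problem over a convex cone, see \cite{KK00}. For growth along a
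given smooth path, the derivative of the energy was obtained by the velocity
method in \cite{Kov06,Rud04}. Kovtunenko and Ohtsuka \cite{KO18} gave an
abstract form of this method, in which the flow has to transport only the dual
cone. They name the kink as the singular perturbation of interest for cracks.
A kink is not generated by such a flow, since it creates a corner at once.

Kinks with non-penetration were studied by Khludnev, Kovtunenko and Tani.
In \cite{KKT08} they optimized over the length and the angle of the kink.
In \cite{KKT10} they found the derivative of the energy at zero length for a
scalar anti-plane model. For the system of elasticity, expansions at the tip
are given in \cite{IKT11} for rectilinear cracks whose state of contact is
constant near the tip.

To describe the problem, prolong the crack by a segment of length
$\varepsilon$ at an angle $\theta$. Let $u_\varepsilon$ be the equilibrium
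displacement in the cut domain $\Omega_\varepsilon$. One asks for the
{\em energy release rate}
\begin{equation}\label{ERR}\tag{ERR}
G=\lim_{\varepsilon\to0^+}
\frac{\E(u_0;\Omega_0)-\E(u_\varepsilon;\Omega_\varepsilon)}{\varepsilon}
\end{equation}
and for the limit $K^*=(K^*_I,K^*_{II})$ of the {\em stress intensity factors}
at the new tip. The angle is then selected either by maximizing $G$ or by the
{\em principle of local symmetry} of Goldstein and Salganik \cite{GS74}:
\begin{equation}\label{LS}\tag{LS}
K^*_{II}=0 .
\end{equation}

When the faces are free of traction and may overlap, the problem is linear.
In the normalization of Section~\ref{sec2}, the {\em classical law} reads
\begin{equation}\label{CL}\tag{CL}
K^*=F(\theta)K,\qquad G=\tfrac{\pi}{8}\,|F(\theta)K|^2 ,
\end{equation}
where $K=(K_I,K_{II})$ belongs to the old tip and $F$ is a universal matrix.
We refer to \cite{Khr71,BC75,AL92} for the computation of $F$, and to
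\cite{CFM09,CFM10,LLN26} for the variational theory of such tips.

With contact it is not clear that \eqref{CL} survives. The question is
sharpest for a {\em closed tip}, $K_I=0$, which is the typical state under
compression. There the gap behind the tip vanishes to leading order, so a
perturbation of the wrong sign at any point produces contact.
Leblond and Frelat \cite{LF00} treated this case by scaling arguments and
finite elements. They found that \eqref{LS} gives the angle $77.3^\circ$,
which is the value known without contact. This suggests that the kink lifts the
old faces off each other. To our knowledge no proof of this has been given,
nor of the existence of the limits $G$ and $K^*$ in plane elasticity with contact.

We consider a homogeneous isotropic body, an interior $C^3$ crack, a straight
kink, and contact without friction. In Section~\ref{sec2} we show that $K$,
$G$ and $K^*$ exist for all $\theta\in(-\pi,\pi)$, whatever the contact set is.
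As in \cite{KO18}, the argument rests on the dual variable. We bound the contact
pressure by an inequality of Lewy--Stampacchia type (cf.\ \cite{SV13}) and
then blow up the tip, as is done in \cite{CFM10} for the linear problem.

Section~\ref{sec3} contains the main result, Theorem~\ref{theo3}:
the law \eqref{CL} is exact under non-penetration whenever
\begin{equation}\label{OR}\tag{R}
\theta K_{II}\le0,\qquad |\theta|\le78^\circ .
\end{equation}
We also prove that the range \eqref{OR} contains a solution of \eqref{LS}.
For a closed tip with $K_{II}\ne0$, the formula for $G$ in \eqref{CL} fails at
the opposite angles. We do not solve the limit contact problem explicitly
outside \eqref{OR}.

The system of elasticity has no maximum principle from which the sign of the
opening could be read off. Our substitute is the observation that, for
$|\theta|\le\pi/2$, the Wiener--Hopf symbol of the kinked crack is a scalar
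multiple of $I-\widehat T^2$, where the kernel $T$ is a non-negative matrix of
rank one. The symbol can therefore be factorized in two ways. The ladder
factorization from the theory of random walks \cite[Chapter~XII]{Fel71} gives
signs, and Khrapkov's commutative factorization \cite{Khr71} gives values.
Together they reduce the theorem to a few elementary inequalities.

\section{Energy release rate at a kink with contact}\label{sec2}

Let $\Omega\subset\R^2$ be a bounded Lipschitz domain, and let
$\Gamma^D\subset\partial\Omega$ have positive length. The {\em crack}
$\Gamma_0=\gamma([-t_0,0])\subset\Omega$ is a simple $C^3$ arc, parametrized
by arc length, with $\gamma(0)=0$ and $\gamma'(0)=e_1$. For
$\theta\in(-\pi,\pi)$ and small $\varepsilon\ge0$ we put
\begin{equation*}\tau=(\cos\theta,\sin\theta),\quad \gamma(t)=t\tau\ \ (t>0),\quad
\Gamma_\varepsilon=\gamma([-t_0,\varepsilon]),\quad
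\Omega_\varepsilon=\Omega\setminus\Gamma_\varepsilon .
\end{equation*}
The normal is $\nu=J\gamma'$, where $J$ is the rotation by $\pi/2$. The
{\em jump} is $[w]=w^+-w^-$, where $w^+$ is the trace on the side to which $\nu$ points.

The strain is $e(w)=\frac12(\nabla w+\nabla w^\top)$, and the stress is
$\sigma(w)=2\mu e(w)+\mu_1({\rm div}\,w)I$ with constants $\mu>0$ and
$\mu+\mu_1>0$. We choose the unit of stress so that
$\mu(\mu+\mu_1)=2\mu+\mu_1$. For $f\in L^2(\Omega;\R^2)$ and
$h\in L^2(\partial\Omega;\R^2)$, the displacement $u_\varepsilon$ is the
minimizer of the {\em energy}
\begin{equation}\label{energy}
\E(w;\Omega_\varepsilon)=\int_{\Omega_\varepsilon}
\bigl(\tfrac12\sigma(w):e(w)-f\cdot w\bigr)\,dx-\int_{\partial\Omega}h\cdot w\,dS
\end{equation}
over the {\em cone of non-penetrating displacements}
\begin{equation}\label{cone}
\mathcal K(\Omega_\varepsilon)=\{w\in H^1(\Omega_\varepsilon;\R^2)\,\vert\;
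w=0\text{ on }\Gamma^D,\ \ [w]\cdot\nu\ge0\text{ on }\Gamma_\varepsilon\}.
\end{equation}
It exists and is unique by Korn's inequality. The constant in this inequality is
uniform for small $\varepsilon$, because the spaces increase with $\varepsilon$.

We use the classical representation of a crack by distributed dislocations,
see \cite{HKDK96}. Let $\gamma$ be a $C^3$ arc or a line with one corner.
A jump $g\in\dot H^{1/2}(\R;\R^2)$ on it determines, continuously and up to a
constant, a displacement $u^g$ such that $[u^g]=g$, the gradient off the curve is
square integrable, and ${\rm div}\,\sigma(u^g)=0$ in $\R^2$.
For test fields $w$ of bounded support which are $H^1$ off the curve,
\begin{subequations}\label{pot}
\begin{gather}
\int\sigma(u^g):e(w)\,dx=\langle Dg,[w]\rangle,\label{pota}\\
Dg(t)=-\frac1\pi\,{\rm p.v.}\!\int\partial_tZ\bigl(\gamma(t)-\gamma(t')\bigr)g'(t')\,dt',
\quad Z(z)=-\log|z|\,I+\frac{z\otimes z}{|z|^2}.\label{potb}
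\end{gather}
Thus $-Dg$ is the traction. On a straight line $D$ is the half-Laplacian
$\Lambda=(-d^2/dt^2)^{1/2}$. Off the curve,
\begin{equation}\label{potc}
\nabla u^g(x)=\int Y(x-\gamma(t))\,\bigl(g(t)\otimes\nu(t)\bigr)\,dt,
\end{equation}
\end{subequations}
where the tensor $Y$ is smooth away from zero and homogeneous of degree $-2$.

For the jump $\sqrt r\,(K_{II}e_1+K_Ie_2)$ on the half-line
$\Sigma^-=\{-re_1\vert\,r\ge0\}$, formula \eqref{potc} gives the usual
{\em tip field} $u^K$, homogeneous of degree $1/2$. Our $K_I,K_{II}$ differ from the
customary stress intensity factors by a common positive factor.

\begin{theorem}\label{theo1}
Let $B$ be a small disc centered at the tip. Let $u\in H^1(B\setminus\Gamma_0;\R^2)$
satisfy $[u]\cdot\nu\ge0$ and minimize the energy with respect to variations
that are compactly supported in $B$ and preserve this inequality.
Then the following holds in a smaller disc, independent of $u$ and $f$.

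(i) The traction on the crack is $\sigma(u)\nu=-p\nu$, where $p\in L^4$,
$p\ge0$ and $p\,[u]\cdot\nu=0$.

(ii) There are $K_I\ge0$ and $K_{II}\in\R$ such that, with $C$ independent of $u$ and $f$,
\begin{equation}\label{tip}
\bigl|[u](\gamma(-r))-\sqrt r\,(K_{II}e_1+K_Ie_2)\bigr|\le
C r^{3/4}\bigl(\|\nabla u\|_{L^2(B\setminus\Gamma_0)}+\|f\|_{L^2(B)}\bigr).
\end{equation}

(iii) We have $u=u^g+u^{\rm reg}$, where $u^{\rm reg}\in H^2$, and
$|x|^{1/2}\nabla(u^g-u^K)(x)\to0$ as $x\to0$ in any closed sector not containing $-e_1$.
\end{theorem}

\begin{proof}
All norms below are bounded by a constant times the bracket in \eqref{tip}.
Let $g$ be $[u]$ multiplied by a non-negative cut-off function equal to one near
the tip. Extended by zero, $g$ belongs to $H^{1/2}(\R)\subset L^4(\R)$. Near the tip,
$u^{\rm reg}=u-u^g$ has no jump and solves $-{\rm div}\,\sigma(u^{\rm reg})=f$.
Hence it is in $H^2$ there, and its stress has traces in $L^4$.

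The matrix $Z(\gamma(t)-\gamma(t'))+\log|t-t'|\,I$ is of class $C^2$, so
$D-\Lambda$ has a bounded kernel. The commutator of $\Lambda$ with a compactly supported
$C^2$ function is bounded in $L^4$. By \eqref{pota}, the components
$g_\tau=g\cdot\gamma'$ and $g_\nu=g\cdot\nu\ge0$ therefore satisfy, on an interval $(-t_1,0)$,
\begin{equation*}
\Lambda g_\tau=f_\tau,\qquad \Lambda g_\nu=f_\nu+p,\qquad f_\tau,f_\nu\in L^4 .
\end{equation*}
Here $\langle p,\psi\rangle\ge0$ for all $\psi\in H^{1/2}$ compactly supported
in this interval with $g_\nu+\psi\ge0$. In particular $p\ge0$.

Take $0\le\varphi\in C^\infty_c(-t_1,0)$ and $\eta>0$. Both variations
$\pm\min(g_\nu,\eta\varphi)$ are admissible, so
$\langle p,\varphi\rangle=\langle p,\psi\rangle$ for $\psi=(\varphi-g_\nu/\eta)^+$.
The inequality $\langle\Lambda v,v^+\rangle\ge\langle\Lambda v^+,v^+\rangle$ with
$v=\varphi-g_\nu/\eta$ gives
\begin{equation*}
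\langle\Lambda g_\nu,\psi\rangle\le
\eta\bigl(\langle\Lambda\varphi,\psi\rangle-\langle\Lambda\psi,\psi\rangle\bigr)
\le\tfrac\eta4\langle\Lambda\varphi,\varphi\rangle .
\end{equation*}
Since $0\le\psi\le\varphi$, letting $\eta\to0$ yields $0\le p\le|f_\nu|$.
The same variations show that $pg_\nu=0$. This proves (i).

Let $v$ be $g_\tau$ or $g_\nu$ times a further cut-off function, written as a function
of $r=-t$. Then $f_1=\Lambda v$ lies in $L^4(0,\infty)$ and is $O(r^{-2})$ at infinity.
The Green function of $\Lambda$ on the half-line gives
\begin{equation*}
v(r)=\frac1\pi\int_0^\infty\log\frac{\sqrt r+\sqrt{r'}}{|\sqrt r-\sqrt{r'}|}\;f_1(r')\,dr' .
\end{equation*}
By scaling, the difference between the logarithm and $2\sqrt{r/r'}$ has the finite norm
$Cr^{3/4}$ in $L^{4/3}(dr')$. H\"older's inequality now gives \eqref{tip}, and
$g_\nu\ge0$ gives $K_I\ge0$.

In a sector as in (iii) we have $|x|+|t|\le C|x-\gamma(t)|$ for small $x$.
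Substituting $t=|x|t'$ in \eqref{potc}, we obtain (iii) from \eqref{tip} by
dominated convergence.
\end{proof}

Formula \eqref{tip} defines the factors $K$ of $u_0$. In the frame $(\tau,J\tau)$ it also
defines the factors $K^\varepsilon$ of $u_\varepsilon$ at the new tip $\varepsilon\tau$.

\subsection{The limit contact problem}\label{sec2.1}

Let $\Sigma^+=\{r\tau\vert\,0\le r\le1\}$ and $\Sigma=\Sigma^-\cup\Sigma^+$. Let $X$ be
the space of displacements on $\R^2\setminus\Sigma$ with square integrable gradient,
modulo constants. Korn's inequality in the two sectors bounded by $\Sigma^-$ and
$\R_+\tau$ gives $\|\nabla w\|_{L^2}\le C\|e(w)\|_{L^2}$ on $X$. Hence the functional
\begin{subequations}\label{lim}
\begin{equation}\label{lima}
\E^\infty(w)=\frac12\int_{\R^2\setminus\Sigma}\sigma(w):e(w)\,dy
-\int_{\Sigma^+}\sigma(u^K)\nu\cdot[w]\,dS
\end{equation}
has a unique minimizer $W\in X$ under the constraints
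\begin{equation}\label{limb}
[w]\cdot\nu\ge-K_I\sqrt r\ \text{ on }\Sigma^-,\qquad [w]\cdot\nu\ge0\ \text{ on }\Sigma^+ .
\end{equation}
\end{subequations}
We put $G(K,\theta)=-\E^\infty(W)$. Theorem~\ref{theo1} applies to $u^K+W$ at the
tip $\tau$, and we denote its factors there by $K^*(K,\theta)$.

\begin{theorem}\label{theo2}
For every $\theta\in(-\pi,\pi)$ the limit \eqref{ERR} exists and equals $G(K,\theta)$,
where $K$ denotes the stress intensity factors of $u_0$.
Moreover, $K^\varepsilon\to K^*(K,\theta)$ as $\varepsilon\to0^+$.
\end{theorem}

\begin{proof}
For $w\in H^1(\Omega_\varepsilon;\R^2)$ supported in a small fixed disc about the tip,
the first variation of the energy is
\begin{equation}\label{var}
\E'(u_0)w=\int_{\Gamma_0}p\,[w]\cdot\nu\,dS
-\int_{\varepsilon\Sigma^+}\sigma(u_0)\nu\cdot[w]\,dS .
\end{equation}
If $w$ vanishes near the origin, this is Green's formula. Such $w$ are dense, since
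a point has zero capacity. Both sides are continuous in $w$, because Theorem~\ref{theo1}
gives $p\in L^4$ and
\begin{equation}\label{load}
\sqrt\varepsilon\,\sigma(u_0)(\varepsilon\,\cdot)\,\nu\to\sigma(u^K)\nu
\quad\text{in }L^{3/2}(\Sigma^+).
\end{equation}

Near the origin choose a bi-Lipschitz map $\phi$ with $\nabla\phi=I+O(|x|)$ that takes
$\Sigma^-$ to $\Gamma_0$. Choose also a Lipschitz field of rotations $O_\gamma$ with
$O_\gamma e_2=\nu\circ\phi$ on $\Sigma^-$. By means of an angular cut-off we make
both equal to the identity in a sector around $\tau$.

{\em Upper bound.} Let $w\in X$ satisfy \eqref{limb} and have bounded support.
For $0<\eta<1$ define
\begin{equation*}
w_\varepsilon(\phi(x))=\eta\sqrt\varepsilon\,O_\gamma(x)\,w(x/\varepsilon).
\end{equation*}
Then $u_0+w_\varepsilon\in\mathcal K(\Omega_\varepsilon)$ for small $\varepsilon$.
This is immediate if $K_I=0$, and it follows from \eqref{tip} and $\eta<1$ if $K_I>0$.
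By H\"older's inequality the first integral in \eqref{var} is $O(\varepsilon^{5/4})$.
With \eqref{load} we obtain
\begin{equation*}
\limsup_{\varepsilon\to0}\,\varepsilon^{-1}
\bigl(\E(u_\varepsilon;\Omega_\varepsilon)-\E(u_0;\Omega_0)\bigr)\le\E^\infty(\eta w).
\end{equation*}
Multiplication of $W$ by logarithmic cut-off functions at infinity preserves
\eqref{limb}, and the products converge to $W$ in $X$ by Hardy's inequality.
So the right-hand side can be replaced by $\E^\infty(W)$.

{\em Lower bound.} Let $w=u_\varepsilon-u_0$, and let $0\le\zeta\le1$ be a fixed cut-off
function equal to one near the tip. Since $u_0+(1-\zeta)w\in\mathcal K(\Omega_0)$, we have
$\E'(u_0)((1-\zeta)w)\ge0$. Apply \eqref{var} to $\zeta w$ and use
$p\,[w]\cdot\nu=p\,[u_\varepsilon]\cdot\nu\ge0$. This gives
\begin{equation}\label{low}
0\ge\E(u_\varepsilon;\Omega_\varepsilon)-\E(u_0;\Omega_0)\ge
\frac12\int_{\Omega_\varepsilon}\sigma(w):e(w)\,dx
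-\int_{\varepsilon\Sigma^+}\sigma(u_0)\nu\cdot[w]\,dS .
\end{equation}
Put $W_\varepsilon(y)=\varepsilon^{-1/2}w(\phi(\varepsilon y))$. The norm of
$[W_\varepsilon]$ in $L^3(\Sigma^+)$ is controlled by that of $\nabla W_\varepsilon$ in
$L^2(\{|y|<2\}\setminus\Sigma)$. Hence \eqref{load}, \eqref{low} and Korn's inequality give
$\|\nabla w\|_{L^2}^2\le C\varepsilon$. Every locally weak limit of $W_\varepsilon$
(modulo constants) lies in $X$, and it satisfies \eqref{limb} by \eqref{tip}.
Divide \eqref{low} by $\varepsilon$ and use lower semicontinuity. In view of the upper
bound, the weak limit is $W$, and the limit \eqref{ERR} equals $-\E^\infty(W)$.

Finally, the fields $\varepsilon^{-1/2}u_\varepsilon(\varepsilon\,\cdot)$ are local
minimizers in a fixed disc about $\tau$. Their gradients and body forces are bounded in $L^2$
there, by the estimate of $\nabla w$ and Theorem~\ref{theo1}(iii). Their jumps converge to
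$[W]$ in $L^2$ and satisfy \eqref{tip} with a uniform constant. Therefore
$K^\varepsilon\to K^*(K,\theta)$.
\end{proof}

\section{Separation of the faces and the kink angle}\label{sec3}

Let $W^{\lin}$ be the minimizer of \eqref{lima} without constraints, and let
$G^{\lin}(K,\theta)=-\E^\infty(W^{\lin})$. Clearly $G\le G^{\lin}$. The matrix in \eqref{CL}
is defined by the requirement that $F(\theta)K$ be the pair of factors of $u^K+W^{\lin}$ at $\tau$.
For $\theta=0$ the field $u^K+W^{\lin}$ is a translate of $u^K$. It satisfies the constraints,
so $F(0)=I$ and $G(K,0)=G^{\lin}(K,0)$.

\begin{theorem}\label{theo3}
Let $K\ne0$, $K_I\ge0$, $\theta K_{II}\le0$ and $0<|\theta|\le78^\circ$. Then
\begin{equation}\label{open}
[W^{\lin}]\cdot\nu>0\quad\text{on }\Sigma\setminus\{0,\tau\}.
\end{equation}
Consequently $W=W^{\lin}$, and $K^*(K,\theta)$ and $G(K,\theta)$ are given by \eqref{CL}.
The matrix $F$ is given explicitly by \eqref{k}, \eqref{const} and \eqref{F}.
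\end{theorem}

The proof occupies Sections~\ref{sec3.1}--\ref{sec3.3}. Reflection in the first axis changes
the signs of $\theta$, $K_{II}$ and $K^*_{II}$. So we assume $0<\theta\le\pi/2$ and write
\begin{equation*}
c=\cos\theta,\quad s=\sin\theta,\quad c_1=\cos\tfrac\theta2,\quad
s_1=\sin\tfrac\theta2,\quad \theta_0=78^\circ=\tfrac{13\pi}{30}.
\end{equation*}
Inequalities between matrices are meant entrywise, and $\arg$ denotes the polar angle of a vector.

\subsection{Reduction to a convolution equation}\label{sec3.1}

Vectors on the ray $\R_+\tau$ are written in the frame $(-\tau,J\tau)$, and vectors on $\Sigma^-$ in
the frame $(-e_1,-e_2)$. We denote the jumps on these two rays by $g$ and $m$. The normal
jumps are then $g_2$ and $-m_2$. The factors at the old and the new tip become
\begin{equation}\label{k}
k=(-K_{II},-K_I)^\top,\qquad k^*=(-K^*_{II},K^*_I)^\top .
\end{equation}
The change of frame is the reflection $R$ below. We put
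\begin{gather*}
R=\begin{pmatrix}c&s\\ s&-c\end{pmatrix},\qquad
Q(\lambda)=R+\lambda sJ=\begin{pmatrix}c&(1-\lambda)s\\(1+\lambda)s&-c\end{pmatrix},\\
C(\lambda)=\cos\lambda\theta\;Q(\lambda)-\lambda s\sin\lambda\theta\;I,\qquad
S(\lambda)=\sin\lambda\theta\;Q(\lambda)+\lambda s\cos\lambda\theta\;I .
\end{gather*}
Since $Q^2=(1-\lambda^2s^2)I$, we have $C^2+S^2=I$.

For $0<\lambda<1$, the operator $D$ of \eqref{potb} maps a jump $r^\lambda v$ on either ray to
\begin{equation}\label{symbol}
\lambda\cot\pi\lambda\;r^{\lambda-1}v\ \text{ on the same ray},\qquad
-\frac{\lambda}{\sin\pi\lambda}\,r^{\lambda-1}C(\lambda)v\ \text{ on the other ray}.
\end{equation}
The first formula is the standard one for $\Lambda$. For the second, identify $\R^2$ with
$\mathbb C$ and let $z=1+re^{i\theta}$. For a vector $w$ in Cartesian components,
$\partial_1Z(z)w=-{\rm Re}(1/z)\,w-irs\,\bar w/\bar z^2$. Euler's beta integral gives
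\begin{equation*}
\frac\lambda\pi\int_0^\infty\partial_1Z(z)w\;r^{\lambda-1}dr
=-\frac{\lambda}{\sin\pi\lambda}
\bigl(\cos\lambda\theta\;w+i\lambda s\,e^{i(\lambda+1)\theta}\bar w\bigr).
\end{equation*}
In our frames this is the second formula for a jump on $\R_+\tau$. The other case follows by
the reflection that exchanges the rays. In particular, the load in \eqref{lima} is
\begin{equation}\label{v}
\sigma(u^K)\nu=\frac{v}{2\sqrt r},\qquad
v=C(\tfrac12)k=-K_{II}\,\frac{c_1}2\binom{3c-1}{3s}+K_I\,c_1^2\binom{-s_1}{c_1}.
\end{equation}

From now on, functions on the rays are regarded as functions of $x=\log r$. A prime denotes $d/dx$,
and $\widehat\varphi(\lambda)=\int_\R\varphi(x)e^{-\lambda x}dx$. The kernels
\begin{equation*}
q_0(x)=\frac{s}{2\pi(\cosh x+c)},\qquad q(x)=\frac{c_1\cosh(x/2)}{\pi(\cosh x+c)}
\end{equation*}
have the transforms $\sin\lambda\theta/\sin\pi\lambda$ and $\cos\lambda\theta/\cos\pi\lambda$.
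Therefore $\widehat P=C/\cos\pi\lambda$ and $\widehat T=S/\sin\pi\lambda$ are the transforms of
\begin{subequations}
\begin{align}
P&=qR+sq'J+s\,\partial_\theta q\,I,\label{P}\\
T&=q_0R+sq_0'J+s\,\partial_\theta q_0\,I
=\frac{s}{2\pi(\cosh x+c)^2}\binom{c+e^x}{s}\binom{c+e^{-x}}{s}^{\!\top}.\label{T}
\end{align}
\end{subequations}
By \eqref{T}, we have $T\ge0$ and $T(-x)^\top=T(x)$, and the columns of $T$ lie in the convex cone
\begin{equation*}
\mathcal C=\{v\in\R^2\vert\;v_2\ge0,\ v_1\ge v_2\cot\theta\}
=\{0\le\arg v\le\theta\}\cup\{0\}.
\end{equation*}

\subsection{Two factorizations}\label{sec3.2}

For $\xi\in\R$ let $\sinh\omega=\xi s$. The eigenvalues of $Q(i\xi)$ are $\pm\cosh\omega$, and the
corresponding eigenvalues of $\widehat T(i\xi)$ are
$t_\pm=\sinh(\omega\pm\xi\theta)/\sinh\pi\xi$. Thus $-\log(I-\widehat T^2)=l_0I+l_1Q$ at
$\lambda=i\xi$, where
\begin{equation}\label{l}
l_0(\xi)=-\tfrac12\log\bigl((1-t_+^2)(1-t_-^2)\bigr),\qquad
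l_1(\xi)=\frac1{2\cosh\omega}\log\frac{1-t_-^2}{1-t_+^2}.
\end{equation}
We define the numbers
\begin{equation}\label{const}
\ell=l_1(0),\quad \rho=\frac s{2\pi}\int_\R l_1\,d\xi,\quad
a=\frac1\pi\int_\R\frac{l_0\,d\xi}{1+4\xi^2},\quad
b=\frac1\pi\int_\R\frac{l_1\,d\xi}{1+4\xi^2}.
\end{equation}
Let $\delta$ be the Dirac measure and $N=T*T$. By $\mathcal A_-$ and $\mathcal A_+$ we denote the
sets of matrix measures $\delta I+\varphi$, where $\varphi\in L^1$ is supported in $x\le0$
and in $x\ge0$, respectively.

\begin{lemma}\label{lem1}
There is $U\in\mathcal A_-$, with a finite exponential moment, such that
$V=U-N*U\in\mathcal A_+$ and the following holds.

(i) $U\ge0$ and $U=\delta I+H*U$, where $0\le H\in L^1$ is supported in $x\le0$.
The columns of $H$ and of $U-\delta I$ lie in $\mathcal C$, and $\widehat H_{jj}(0)<1$.

(ii) $\widehat V(\lambda)^{-1}=\widehat U(-\lambda)^\top$ for ${\rm Re}\,\lambda\ge0$. In particular,
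$\widehat U(0)\widehat U(0)^\top=(I-\widehat T(0)^2)^{-1}$.

(iii) $\widehat U(0)$ is a positive multiple of $e^{\ell R/2}e^{\rho J}$, and
$\widehat V(\frac12)^{-1}=e^ae^{-\rho J}e^{bQ(1/2)}$.

(iv) $0\le b\le\ell/3$ and $(\theta-sc)/(2\pi^2)\le\rho\le s\ell/2$.
\end{lemma}

\begin{proof}
The matrix $\widehat T(0)=(\theta R+sI)/\pi$ has norm $(\theta+s)/\pi<1$. Hence
$\|\widehat T(\lambda)\|<1$ for small real $\lambda$. Since $N\ge0$, the series $\sum_{n\ge1}N^{*n}$
converges in $L^1$ with a small exponential weight. Put
\begin{equation*}
U_0=\delta I,\qquad U_{n+1}=1_{\{x<0\}}\,(N*U_n),\qquad U=\textstyle\sum_{n\ge0}U_n .
\end{equation*}
The series converges because $0\le U_n\le N^{*n}$, and $V=\delta I-1_{\{x>0\}}(N*U)\in\mathcal A_+$.
Let $U^\sharp(x)=U(-x)^\top$. By the symmetry of $N$,
\begin{equation}\label{sharp}
U^\sharp*(\delta I-N)=\delta I-H,\qquad H=1_{\{x<0\}}\,(U^\sharp*N).
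\end{equation}
So $U^\sharp*V=(\delta I-H)*U$ lies in $\mathcal A_+\cap\mathcal A_-=\{\delta I\}$.
This gives (ii) and the equation in (i). The values of $H$ and $U-\delta I$ are sums of integrals of
products of values of $T$, so their columns lie in $\mathcal C$. Also
$\widehat U_{jj}(0)\ge1+\widehat H_{jj}(0)\widehat U_{jj}(0)$, which completes (i).

The kernel $L=\sum_{n\ge1}N^{*n}/n\ge0$ has the transform $l_0I+l_1Q$. Hence
$L=L_0I+L_1R+sL_1'J$, where $L_j$ is the even function with Fourier transform $l_j$.
The off-diagonal entries of $L$ are $s(L_1\pm L_1')$, so
\begin{equation}\label{L1}
|L_1'|\le L_1,\qquad \int_0^\infty L_1\,dx=\frac\ell2,\qquad
\rho=sL_1(0),\qquad b=\int_0^\infty L_1e^{-x/2}\,dx .
\end{equation}
Let $L^\pm$ and $L_j^\pm$ be the restrictions to $\pm x>0$. Integration by parts shows that
\begin{equation*}
M_\pm:=\widehat{L_0^\pm}\,I+\widehat{L_1^\pm}\,Q=\widehat{L^\pm}\pm\rho J .
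\end{equation*}
The matrices $M_\pm$ commute, and their sum is $\widehat L$. Thus
$(I-\widehat T^2)\,e^{M_-}e^{\rho J}=e^{-M_+}e^{\rho J}$. Here $e^{M_-}e^{\rho J}$ and $e^{-M_+}e^{\rho J}$ are
transforms of elements of $\mathcal A_-$ and $\mathcal A_+$. Multiplying by $\widehat{U^\sharp}$ and using
\eqref{sharp} as before, we see that these elements are $U$ and $V$. This proves (iii).

Let $\Theta(x)=\int_x^\infty L_1$. By \eqref{L1}, $L_1\le\Theta$. Hence $\rho\le s\ell/2$ and
\begin{equation*}
b\le\int_0^\infty\Theta e^{-x/2}\,dx=\ell-2b .
\end{equation*}
Finally, $l_1\ge(t_+^2-t_-^2)/(2\cosh\omega)=s\xi\sinh2\theta\xi/\sinh^2\pi\xi$. Plancherel's
formula for $q_0$ gives $\int_\R(\sinh\theta\xi/\sinh\pi\xi)^2d\xi=(1-\theta\cot\theta)/\pi$.
Differentiating this in $\theta$, we obtain the lower bound for $\rho$.
\end{proof}

Let $g^0(x)=\sqrt{(1-e^x)^+}$. To a vector $k^*$ we associate the jumps
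\begin{equation}\label{gm}
g=(U*g^0)\,k^*,\qquad m=P*g .
\end{equation}

\begin{lemma}\label{lem2}
For any $K\in\R^2$, the jump of $W^{\lin}$ is \eqref{gm} with
\begin{equation}\label{F}
k^*=\mathsf Fk,\qquad \mathsf F=\widehat U(-\tfrac12)^\top C(\tfrac12)
=e^ae^{-\rho J}e^{bQ(1/2)}C(\tfrac12).
\end{equation}
The matrix $\mathsf F$ represents $F(\theta)$ in the coordinates \eqref{k}. Moreover,
\begin{equation}\label{far}
G^{\lin}=\tfrac\pi8|k^*|^2,\qquad \lim_{x\to\infty}e^{x/2}m(x)=\tfrac12\mathsf F^\top\mathsf Fk .
\end{equation}
\end{lemma}

\begin{proof}
Since $m(-\infty)=\widehat P(0)g(-\infty)=Rg(-\infty)$, the pair \eqref{gm} is a jump on $\Sigma$ that is
continuous at the corner. It vanishes at $\tau$ and at infinity. Take a small $\lambda_0>0$ and
$p_0=1/(1-\lambda_0)$. By Young's inequality with exponential weights, the derivative of the jump with
respect to the arc length $t$ belongs to $L^{p_0}$ and to $L^1((1+|t|^{\lambda_0})dt)$. It has mean zero.
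Hence the jump is in $\dot H^{1/2}$ and defines an element of $X$.

The operator in \eqref{potb} acts boundedly on derivatives in $L^{p_0}$. So the traction is an
$L^{p_0}$ function, and it can be computed from \eqref{symbol} on the line ${\rm Re}\,\lambda=\lambda_0$.
On $\Sigma^-$ the transform of $rD(g,m)$ is
$(\cos\pi\lambda\,\widehat{m'}-C\widehat{g'})/\sin\pi\lambda=0$. On the other ray it is
\begin{equation*}
\frac{\cos\pi\lambda\,\widehat{g'}-C\widehat{m'}}{\sin\pi\lambda}
=-\tan\pi\lambda\,(I-\widehat T^2)\,\widehat{g'}=\widehat V\,\widehat{\varphi^0}\,k^*,
\qquad \widehat{\varphi^0}=-\tan\pi\lambda\;\widehat{(g^0)'} ,
\end{equation*}
where we used $C^2+S^2=I$. The beta integral gives
$\varphi^0=\frac12\sqrt r-\frac12r(r-1)^{-1/2}1_{\{r>1\}}$. Since $V$ is supported in $x\ge0$, for $r<1$
we obtain
\begin{equation*}
rD(g,m)=\tfrac12\sqrt r\;\widehat V(\tfrac12)k^*=\tfrac12\sqrt r\;v .
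\end{equation*}
By \eqref{pota} and \eqref{v}, this is the Euler equation of \eqref{lima} for test fields of bounded
support, which are dense in $X$.

As $r\to1^-$ we have $g=\sqrt{1-r}\,(k^*+o(1))$, which identifies $\mathsf F$. From
$\widehat{g^0}(-\frac12)=\pi/2$ we get
$G^{\lin}=\frac14v\cdot\widehat g(-\frac12)=\frac\pi8v\cdot\widehat U(-\frac12)k^*=\frac\pi8|k^*|^2$.
By \eqref{P}, $e^{x/2}P(x)\to\frac1\pi C(\frac12)^\top$ as $x\to\infty$. This gives the limit in \eqref{far}.
\end{proof}

Formulas \eqref{F} and \eqref{far} remain true at $\theta=0$, where $T=0$. The matrix $\mathsf F$ is
continuous on $[0,\pi/2]$.

\subsection{The sign of the opening}\label{sec3.3}

Let $\beta=-g'$ be the density of dislocations on the kink. By \eqref{gm}, the normal jump on the old crack is
\begin{equation}\label{m2}
-m_2(y)=\int_\R\bigl(\Phi_2(x-y)\beta_2(x)-\Phi_1(x-y)\beta_1(x)\bigr)\,dx,
\end{equation}
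where $\Phi_1(x)=\int_{-x}^\infty P_{21}$ and $\Phi_2(x)=-\int_{-x}^\infty P_{22}$. Put
\begin{equation*}
\psi_\theta=\theta\quad\text{for }0<\theta\le\tfrac\pi3,\qquad
\psi_\theta=\theta+\tfrac1{15}\quad\text{for }\tfrac\pi3<\theta\le\theta_0 .
\end{equation*}
Note that $\psi_\theta<\pi/2$. The next lemma describes dislocations that open, or close, the whole old crack.

\begin{lemma}\label{lem3}
For $0<\theta\le\theta_0$ the function $\Phi_1$ is positive and increasing, and
\begin{equation}\label{Phi}
\cot\psi_\theta\;\Phi_1<\Phi_2\le\cot\tfrac\theta2\;\Phi_1\quad\text{on }\R .
\end{equation}
\end{lemma}

\begin{proof}
We have $q'/q=\frac12\tanh\frac x2-\sinh x/(\cosh x+c)\in(-1,1)$. So $P_{21}=s(q+q')>0$, which gives
the first assertion. Define $\chi\in(-\frac\pi2,\frac\pi2)$ and $\eta\in(-\frac\theta2,\frac\theta2)$ by
$c_1\tan\chi=\sinh\frac x2$ and $\sin\eta=s_1\sin\chi$. Then $\int_{-x}^\infty q=\frac12+\frac\chi\pi$,
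and \eqref{P} gives
\begin{equation*}
\pi\Phi_1=s(\tfrac\pi2+\chi)-s_1\cos\chi\cos\eta,\qquad
\pi\Phi_2=c(\tfrac\pi2+\chi)-s_1\cos\chi\sin\eta .
\end{equation*}
Therefore
\begin{equation*}
\Psi:=\pi(\Phi_2\sin\psi-\Phi_1\cos\psi)
=(\tfrac\pi2+\chi)\sin(\psi-\theta)+s_1\cos\chi\cos(\psi+\eta).
\end{equation*}
For $\psi=\theta/2$ we have $\Psi\le0$, because $\cos\chi\le\frac\pi2+\chi$.
For $\psi=\theta\le\pi/3$ we have $\Psi>0$, because $0<\theta+\eta<\pi/2$.

Let $\psi=\theta+\frac1{15}$. We need to consider only $\cos(\psi+\eta)<0$, which forces $\chi>0$.
For fixed $\chi$, the quantity $\Psi$ then decreases as $\theta$ increases. So we may take
$\theta=\theta_0$. For this angle
\begin{equation*}
\sin\tfrac1{15}>0.0666,\qquad s_1c_1\cos\psi>0.069,\qquad \tfrac12s_1^2<0.1981 .
\end{equation*}
Put $z=\sin2\chi\in(0,1]$. Using $\chi\ge\sin\chi$, $\cos\eta\ge c_1$ and
$\sin\chi+\cos\chi=\sqrt{1+z}$, we find
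\begin{equation*}
\Psi\ge0.0666\,\bigl(\tfrac\pi2+\sqrt{1+z}\,\bigr)-0.1981\,z .
\end{equation*}
The right-hand side decreases in $z$, and at $z=1$ it exceeds $0.1988-0.1981>0$.
\end{proof}

The dislocations $\beta(x)$ need not all point in opening directions. The positive
factorization shows that it suffices to know their sum $\widehat U(0)k^*$, which is the jump at the corner.

\begin{lemma}\label{lem4}
Let $0<\theta\le\theta_0$, and let $m$ be given by \eqref{gm}.

(i) If $k^*_1\ge0$, $k^*_2>0$ and $\arg\widehat U(0)k^*>\psi_\theta$, then $m_2<0$ on $\R$.

(ii) If $k^*_1\le0$ and $k^*_2>0$, then $m_2<0$ on $\R$.
\end{lemma}

\begin{proof}
(i) Let $\kappa=k^*_1/k^*_2$. We have $\kappa<\cot\theta$, since otherwise $k^*$, and hence
$\widehat U(0)k^*$, would lie in $\mathcal C$. By Lemma~\ref{lem1}(i), $\beta\ge0$ and
\begin{equation}\label{ren}
\beta=-(g^0)'\,k^*+H*\beta .
\end{equation}
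Subtract $\kappa$ times the second component from the first:
\begin{equation*}
\beta_1=\kappa\beta_2+h_1*\beta_1+h_2*\beta_2,\qquad h_j=H_{1j}-\kappa H_{2j}.
\end{equation*}
Here $h_j\ge0$, because the columns of $H$ lie in $\mathcal C$, and $\int h_1<1$. Hence
\begin{equation*}
\beta_1=\varrho*\beta_2,\qquad \varrho=\textstyle\sum_{n\ge0}h_1^{*n}*(\kappa\delta+h_2).
\end{equation*}
The measure $\varrho$ is non-negative and supported in $x\le0$. Its mass is
$\int\beta_1/\int\beta_2=\cot\arg\widehat U(0)k^*<\cot\psi_\theta$. Since $\Phi_1$ is positive and increasing,
\begin{equation*}
\int\Phi_1(x-y)\beta_1(x)\,dx\le\cot\psi_\theta\int\Phi_1(x-y)\beta_2(x)\,dx .
\end{equation*}
Now \eqref{m2} and \eqref{Phi} give $m_2<0$.

(ii) We first record some facts that will be used again. From \eqref{l},
\begin{equation}\label{ell}
\tanh\ell=\frac{2\theta s}{\pi^2-\theta^2-s^2},\qquad \ell(\theta_0)<0.3969 .
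\end{equation}
In particular $\ell$ and $\ell/s$ increase with $\theta$. Along the flows $e^{tR}$ and $e^{tQ(1/2)}$ the
argument $\psi$ of a vector obeys, respectively,
\begin{equation}\label{flow}
\dot\psi=\sin(\theta-2\psi),\qquad \dot\psi=\sin(\theta-2\psi)+\tfrac s2 .
\end{equation}

By linearity it suffices to show that $m_2<0$ for $k^*=(0,1)^\top$ and $m_2\ge0$ for $k^*=(1,0)^\top$.
In the first case, Lemma~\ref{lem1}(iii), (iv) and \eqref{flow} give
\begin{equation*}
\arg\widehat U(0)k^*-\theta\ge\frac\pi2-\theta+\frac{\theta-sc}{2\pi^2}-\frac\ell2 .
\end{equation*}
The right-hand side decreases in $\theta$. At $\theta_0$ it exceeds $0.2094+0.0586-0.1985>\frac1{15}$,
so (i) applies.

In the second case $\arg\widehat U(0)k^*\le\theta/2$, because $0\le\rho\le\theta/2$ and $\theta/2$ is an
equilibrium of the first flow. The second component of \eqref{ren} gives $\beta_2=\varrho*\beta_1$
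with $\varrho=\sum_{n\ge0}H_{22}^{*n}*H_{21}\ge0$. This measure is supported in $x\le0$ and has mass at most
$\tan\frac\theta2$. By Lemma~\ref{lem3},
\begin{equation*}
\int\Phi_2(x-y)\beta_2\,dx\le\cot\tfrac\theta2\int\Phi_1(x-y)\beta_2\,dx\le\int\Phi_1(x-y)\beta_1\,dx,
\end{equation*}
that is, $m_2\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo3}]
Let $0<\theta\le\theta_0$ and $K_{II}\le0\le K_I$. By \eqref{v},
\begin{equation}\label{argv}
\theta+\alpha\le\arg v\le\frac{\pi+\theta}2,\qquad \alpha=\arctan\frac s{3-c}.
\end{equation}
In particular $v_2>0$ and $v_1^-:=\max(-v_1,0)\le v_2$.

{\em The kink is open.} Put $A=\widehat U(0)$. We have $k^*=\widehat U(-\frac12)^\top v$ and
$I\le\widehat U(-\frac12)\le A$. Hence $k_2^*\ge v_2-A_{12}v_1^-$ and $(k_1^*)^-\le A_{11}v_1^-$.
By Lemma~\ref{lem1}(ii),
\begin{equation*}
A_{12}+A_{11}A_{21}\le(AA^\top)_{12}\le\frac{(\theta+s)^2}{2(\pi^2-(\theta+s)^2)}<0.63 .
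\end{equation*}
It follows that $k_2^*-A_{21}(k_1^*)^->0$, and in particular $k_2^*>0$. Since $g^0$ is
non-increasing and $U\ge0$ is supported in $x\le0$, we get
\begin{equation*}
g_2\ge\bigl(k_2^*-A_{21}(k_1^*)^-\bigr)g^0>0\quad\text{for }x<0 .
\end{equation*}

{\em The old crack is open.} If $k_1^*\le0$, this is Lemma~\ref{lem4}(ii). Otherwise we use
Lemma~\ref{lem4}(i). By Lemma~\ref{lem1}(iii) and \eqref{F}, the rotations cancel, and $\widehat U(0)k^*$
is a positive multiple of $e^{\ell R/2}e^{bQ(1/2)}v$. From \eqref{flow}, \eqref{argv} and $b\le\ell/3$,
\begin{equation*}
\arg\widehat U(0)k^*-\theta\ge\alpha-\frac\ell3\Bigl(1-\frac s2\Bigr)-\frac\ell2
=\alpha-\frac{\ell\,(5-s)}6 .
\end{equation*}
The last fraction increases with $\theta$, since $\ell/s$ and $s(5-s)$ do.

If $\theta\le\pi/3$, then $\alpha\ge\arctan(0.4s)\ge0.38s$. By \eqref{ell}, $\ell\le0.406s$, so the fraction is
at most $0.34s$, and the difference is positive.

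If $\pi/3<\theta\le\theta_0$, then the fraction is less than $0.2661$. On this interval $\alpha$ first
increases and then decreases, with end values $0.3334\ldots$ and $0.3369\ldots$\,. So the
difference exceeds $0.0673>\frac1{15}$.

In both cases $\arg\widehat U(0)k^*>\psi_\theta$, and \eqref{open} follows. Thus $W^{\lin}$ satisfies
\eqref{limb} and coincides with $W$. Lemma~\ref{lem2} gives \eqref{CL}.
\end{proof}

\subsection{Selection of the angle}\label{sec3.4}

Two corollaries follow, one for each kinking criterion. By Theorem~\ref{theo2}, they apply to
every body and every load of Section~\ref{sec2}. The first shows that the range \eqref{OR} is wide enough
for local symmetry. (If $K_{II}=0$, then $\theta=0$ satisfies \eqref{LS}.)

\begin{corollary}\label{cor1}
Let $K_I\ge0$ and $K_{II}\ne0$. In the range \eqref{OR}, the angles satisfying \eqref{LS} are the same
with and without contact. There is at least one such angle, and $K^*_I>0$ at each of them.
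If $K_I=0$, the smallest of them in modulus is $-{\rm sign}(K_{II})\,\theta_*$, where $\theta_*$ is the
first positive zero of $F_{22}$, and
\begin{equation*}
\arccos\tfrac13<\theta_*<78^\circ .
\end{equation*}
\end{corollary}

\begin{proof}
Let $K_{II}<0$. In view of Theorem~\ref{theo3} and its proof, we only have to locate the zeros of
\begin{equation*}
k_1^*=\widehat U_{11}(-\tfrac12)\,v_1+\widehat U_{21}(-\tfrac12)\,v_2 .
\end{equation*}
This is positive at $\theta=0$. If $K_I=0$, it is positive for $c\ge\frac13$ by \eqref{v}.
It remains to show that $k_1^*<0$ at $\theta_0$. By \eqref{argv} the ratio $v_1/v_2$ is largest for
$K_I=0$, so we may take $v=(3c-1,3s)^\top$.

By \eqref{L1}, the functions $l_1$ and $l_1/(1+4\xi^2)$ are Fourier transforms of non-negative functions.
They are smooth and decay exponentially. By Poisson's summation formula, the trapezoidal rule therefore
overestimates their integrals:
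\begin{equation*}
\rho\le\frac s{4\pi}\sum_{j\in\mathbb Z}l_1(j/2),\qquad
b\le\frac1{2\pi}\sum_{j\in\mathbb Z}\frac{l_1(j/2)}{1+j^2}.
\end{equation*}
At $\theta_0$, formula \eqref{l} gives
\begin{equation*}
l_1(0)<0.397,\quad l_1(\tfrac12)<0.214,\quad l_1(1)<0.061,\quad l_1(\tfrac32)<0.015 .
\end{equation*}
For $\xi\ge2$ we have $\cosh\omega\le1.12\,\xi$ and $t_+\le2e^{-1.78\xi}\cosh\omega<0.13$. Hence
$l_1(\xi)\le2.3\,\xi e^{-3.56\xi}$ there, and $\sum_{j\ge4}l_1(j/2)<0.005$. Consequently
$\rho<0.077$ and $b<0.102$.

The matrix $e^{bQ(1/2)}$ is a positive multiple of $I+tQ(\frac12)$ with $0\le t\le b$. The vector
$(I+tQ(\frac12))v$ has the components
\begin{equation*}
3c-1+t\bigl(c(3c-1)+\tfrac32s^2\bigr)<-0.237,\qquad 0<3s-\tfrac32ts(1-c)<2.935 .
\end{equation*}
Its argument exceeds $\frac\pi2+0.08>\frac\pi2+\rho$. By \eqref{F}, $k_1^*<0$.
\end{proof}

The computed value of $\theta_*$ is $77.3^\circ$, see \cite{AL92}. Corollary~\ref{cor1} thus proves,
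for frictionless contact, the coincidence found in \cite{LF00}. The second corollary concerns the energy.

\begin{corollary}\label{cor2}
Let $K_I\ge0$. Then
\begin{equation}\label{max}
\max_{|\theta|\le78^\circ}G(K,\theta)=\max_{|\theta|\le78^\circ}G^{\lin}(K,\theta)
\ge\tfrac\pi8\bigl(K_I^2+\tfrac43K_{II}^2\bigr).
\end{equation}
If $K_I=0$, $\theta K_{II}<0$ and $|\theta|\le78^\circ$, then
\begin{equation}\label{side}
G(K,-\theta)<G^{\lin}(K,-\theta)=G(K,\theta).
\end{equation}
\end{corollary}

\begin{proof}
Let $K_{II}\le0$ and $0<\theta\le\theta_0$. Theorem~\ref{theo3} with $k=(1,0)^\top$ and \eqref{far} show that
$(\mathsf F^\top\mathsf F)_{21}\le0$. So the mixed term $2(\mathsf F^\top\mathsf F)_{21}K_IK_{II}$ of
$|\mathsf Fk|^2$ is non-negative. Replacing $\theta$ by $-\theta$ changes only the sign of this term. Hence
\begin{equation*}
G(K,-\theta)\le G^{\lin}(K,-\theta)\le G^{\lin}(K,\theta)=G(K,\theta),
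\end{equation*}
which gives the equality in \eqref{max}. If $K_I=0$, the second inequality is an equality. If moreover
$K_{II}\ne0$, then Theorem~\ref{theo3} for $(-K,-\theta)$ shows that the linear solution for $(K,-\theta)$
violates \eqref{limb}. Strict convexity gives \eqref{side}.

The lower bound in \eqref{max} is attained at $\theta=0$ if $K_{II}=0$. If $K_{II}<0$, choose
$\theta\in(0,\arccos\frac13]$ with $sK_I=(3c-1)|K_{II}|$, so that $v_1=0$. Then $k_2^*\ge v_2$, and \eqref{v} gives
\begin{equation*}
v_2^2-|K|^2=\frac{12c-3-c^2}{2(1+c)}\,K_{II}^2\ge\tfrac13K_{II}^2 . \qedhere
\end{equation*}
\end{proof}

\begin{remark}\label{rem1}
Suppose that a tip satisfies Griffith's equality $G(K,0)=G_c>0$ and is stable against kinks,
that is, $G(K,\theta)\le G_c$ for all $\theta$. Since $G(K,0)=\frac\pi8|K|^2$, inequality \eqref{max}
forces $K_{II}=0$ and $K_I>0$. By \eqref{tip}, the faces are then apart near the tip.
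This carries the stability argument of \cite{CFM09} over to cracks with contact.
\end{remark}

\begin{remark}\label{rem2}
Published computations place the maximum of $G^{\lin}$ over all angles at $|\theta|$ no larger
than about $76^\circ$, see \cite{Wu78}. We have not proved this. If it is accepted, then
$G\le G^{\lin}$ and \eqref{max} show that non-penetration does not change the maximal energy release
rate over all straight kinks.
\end{remark}

\section{Conclusion}\label{sec4}

For a $C^3$ crack with frictionless contact in plane isotropic elasticity, the first-order effect of a
straight kink depends on the body and the load only through two stress intensity factors.
In the range \eqref{OR} it is given by the classical formulas, even when the tip is closed.
At a closed tip, contact serves to choose the side. The linear energy release rate is then even in
$\theta$, and \eqref{side} breaks this tie.

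The bound $78^\circ$ is not claimed to be optimal. Outside \eqref{OR}, the quantities $G$ and $K^*$ are
determined by the variational problem \eqref{lim}, and we have not excluded further solutions of \eqref{LS}
there. The open solution of Theorem~\ref{theo3} is free of traction, so it also satisfies Coulomb's law
with any coefficient. Whether frictional solutions converge to it, as \cite{LF00} indicates, remains to be proved.

\end{document}
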